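# The cost and optimal scaling of exchangeable particle Gibbs in large populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable particle Gibbs (xPG) correlates the $M$ proposed paths of a conditional particle filter with its reference path, through a parameter $\delta$. We determine its cost for tau-leaped reaction networks with smooth positive hazards, when the population size $\Omega$ is large, the data come from the model and the chain has a warm start. Suppose that $q$ linear combinations of the species are observed at $L$ times, either exactly ($\sigma=1$) or with Gaussian errors of size $\sigma\in[1,\sqrt\Omega]$, and put $\rho=\sqrt\Omega/\sigma$. For a fixed network and fixed $L$, we prove matching bounds on the mixing time for every $M$ and every $\delta\ge1/\Omega$. Optimally tuned xPG needs order $\rho^{\min(q,2)}$ simulated paths, against $\rho^q$ for particle Gibbs. For stable, non-degenerate networks with $1\ll\sigma\ll\sqrt\Omega$, $q\ge3$ and $L\ge4$, the optimal cost as $\Omega\to\infty$ is of order $qL\rho^2$, with dimension-free constants and no weak-coupling assumption. If such a network starts at equilibrium, and $q$ and $L$ then tend to infinity, the tuning that maximises a jump-distance criterion has $M/L\to\mathrm e$ and acceptance rate tending to $1/\mathrm e$. Finally, for a random partial observation matrix, no reversible sampler whose proposals ignore the observation scheme improves the exponent $\min(q,2)$.

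## 1 Introduction

Particle Gibbs (PG; Andrieu et al., 2010) permits Bayesian inference for a reaction network using only forward simulation. Its weakness is that few simulated paths agree with data that are precise or multivariate.

Exchangeable particle Gibbs, introduced for diffusions by Malory (2021), proposes paths close to the current one. Yang, Chapman and Sherlock (2026), henceforth YCS, construct a version for tau-leaped networks by thinning and replenishing Poisson counts. They report large gains for informative observations, beginning at about three dimensions. Under three approximating assumptions they recommend an acceptance rate of $1/\mathrm e$, and they choose the remaining tuning parameter by a search. This leaves open when xPG improves on PG, what it costs, and how to choose both parameters together.

Existing theory concerns other regimes. Andrieu et al. (2018) and Lindsten et al. (2015) show that $M\propto L$ stabilises PG under mixing conditions, and Karjalainen et al. (2023) treat backward sampling. The constants in these results deteriorate with the dimension and the precision of the data. Malory (2021) analyses xPG for targets that factorise over time. Finke and Thiery (2023) obtain limiting acceptance rates and jump distances for a random-walk conditional filter with independent spatial components. For random-walk Metropolis on ridged densities, Beskos et al. (2018) study the competition between small jumps and rarely accepted large ones. The same competition produces the threshold in Corollary 1.

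We work in the large-population limit, with well-specified data and warm starts. Section 2 describes the model and the algorithm, and Section 3 gives four results.

- Theorem 1 determines the order of the mixing time for a fixed network and fixed $L$. It shows that xPG gains an unbounded factor over PG as $\rho\to\infty$ exactly when $q\ge3$.
- Theorem 2 determines the dependence on $q$ and $L$ for stable networks with Gaussian observation errors.
- Theorem 3 solves the two-parameter tuning problem for such networks at equilibrium, as $q,L\to\infty$. The optimal number of particles per observation does not depend on the model.
- Theorem 4 gives lower bounds for other proposal and selection mechanisms.

Section 4 discusses the scope of these results. Proofs are in the appendices.

### 1.1 Notation

We write $a:b=\{a,\dots,b\}$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\phi$ is the standard Gaussian density. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We reserve:

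| Symbol | Meaning |
|---|---|
| $K$, $n=KL$ | Number of leaps per observation interval, and in total |
| $\rho=\sqrt\Omega/\sigma$ | Ratio of process noise to observation noise |
| $\lambda=\delta\Omega$ | Order of the number of refreshed events |
| $\nu=\delta\rho^2$ | Squared proposal scale relative to the observation noise |
| $\eta=(1+\nu)^{-q/2}$ | Order of the chance that a proposal fits one observation |

## 2 Background

### 2.1 Reaction networks in large populations

Consider $u$ species and $v$ reactions, with integer stoichiometry matrix $\Gamma$. The initial state $X_0=\lfloor\Omega\bar x_0\rfloor$ is known. Given the past, the counts in leap $k\in1:n$ are independent, with
$$
N_{kr}\sim\mathrm{Pois}(\mu_{kr}),\qquad \mu_{kr}=\Omega\tau a_r(X_{k-1}/\Omega),\qquad X_k=X_{k-1}+\Gamma N_k .
$$
A *path* is a vector $N\in\mathbb Z^{nv}$ of counts, and $p(N)$ is its prior mass. The deterministic limit is $\bar n_k=\tau a(\bar x_{k-1})$, $\bar x_k=\bar x_{k-1}+\Gamma\bar n_k$.

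For a $q\times u$ matrix $B$, the observations $Y_{1:L}$ are of one of two types.

- *Exact:* $Y_\ell=BX_{\ell K}$, where $B$ has integer entries. We set $\sigma=1$ and $g_\ell(N)=\mathbb 1\{Y_\ell=BX_{\ell K}\}$.
- *Gaussian:* $Y_\ell\sim\mathsf N(BX_{\ell K},\sigma^2I)$ independently, where $\sigma=\sigma(\Omega)\in[1,\sqrt\Omega]$. We set $g_\ell(N)=\exp\{-|Y_\ell-BX_{\ell K}|^2/(2\sigma^2)\}$.

The target is $\pi(N)\propto p(N)\prod_\ell g_\ell(N)$. The following is assumed throughout.

**Assumption 1.** Each $a_r$ is continuously differentiable, Lipschitz and bounded between two positive constants on $\mathbb R^u$. The matrix $B\Gamma$ has rank $q$, $K\ge2$, and the data are drawn from the model.

Mass-action hazards that are positive along $\bar x$ take this form after modification outside a neighbourhood of $\bar x$.

### 2.2 Exchangeable particle Gibbs

The *core* $\Xi$ consists of independent Poisson processes $\Xi_{kr}$ of rate $1-\delta$ on $[0,\infty)$. A particle with Poisson mean $\mu$ receives the count $\Xi_{kr}(\mu)+F$, where $F\sim\mathrm{Pois}(\delta\mu)$ is an independent *fresh* count. This defines a path law $p(\cdot\mid\Xi)$ whose average is $p$. We call two independent draws from $p(\cdot\mid\Xi)$ *twins*.

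One iteration of xPG from the reference path $N$ has two steps.

1. Draw $\Xi$ given $N$. Independently over $(k,r)$, it has $\mathrm{Bin}(N_{kr},1-\delta)$ uniform points on $[0,\mu_{kr}]$ and is unconditioned beyond $\mu_{kr}$.
2. Run a bootstrap conditional particle filter for $p(\cdot\mid\Xi)$, with $M$ free particles, weights $g_\ell$ and multinomial resampling. Select a terminal particle by weight and return its ancestral path.

This is the mechanism of YCS, who generate the core only where it is needed. Taking $\delta=1$ gives PG.

The conditional filter is reversible and positive semi-definite for its target (Andrieu et al., 2018, Theorem 1(a)). Averaging over $\Xi$ shows that the xPG kernel $P$ has both properties for $\pi$.

An update is *accepted* if the selected lineage avoids the reference at the first observation time, and hence at all of them. Summing over the $M^L$ such lineages, as in Andrieu et al. (2018), the probability of accepting $N'$ is
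$$
P^\circ(N,N')=M^L\,\mathbb E\Big[p(N'\mid\Xi)\prod_{\ell=1}^L\frac{g_\ell(N')}{G_\ell}\,\Big|\,N,Y\Big].\tag{1}
$$
Here $G_\ell$ is the total weight in a filter with both $N$ and $N'$ frozen and $M-1$ free particles.

### 2.3 Efficiency metric

Fix $\varepsilon\in(0,1/8]$. The *mixing time* from a warm start is
$$
T=\inf\{j:\ \|\pi_0P^j-\pi\|_{\rm TV}\le\varepsilon\ \text{ for every probability }\pi_0\le\pi/\varepsilon\}.
$$
Following YCS, we charge $M$ units per iteration, so the *cost* is $MT$. The probabilities in the theorems refer to the data, on which $T$ depends.

## 3 Properties of xPG in large populations

### 3.1 Jump size against acceptance rate

**Theorem 1.** Fix the network, $B$, $\tau$, $K$, $L$ and $\varepsilon$, and put
$$
T^*=\frac1\delta\left\{1+\frac{(1+\delta\rho^2)^{q/2}}{M}\right\}^L .
$$
There are constants $c,C,\Omega_0$ such that for every $\Omega\ge\Omega_0$, $\delta\in(0,1]$ and $M\ge1$, with probability at least $1-\varepsilon$,
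$$
T\ge cT^*,\qquad\text{and}\qquad T\le CT^*\ \text{ if }\delta\ge1/\Omega .
$$

The proof is in Appendix B. That appendix also extends the theorem to identifiable unknown rate constants, updated by a Gibbs step.

**Corollary 1.** In the setting of Theorem 1, let $\rho\to\infty$. The optimal costs and tunings have the following orders.

| | Cost of PG | Cost of xPG | Optimal $\delta$ | Optimal $M$ |
|---|---|---|---|---|
| $q=1$ | $\rho$ | $\rho$ | $1$ | $\rho$ |
| $q=2$ | $\rho^2$ | $\rho^2$ | any in $[\rho^{-2},1]$ | $\delta\rho^2$ |
| $q\ge3$ | $\rho^q$ | $\rho^2$ | $\rho^{-2}$ | $1$ |

*Proof.* We have $MT^*\ge(M+\eta^{-1})/\delta$, and $M=\lceil\eta^{-1}\rceil$ gives $MT^*\asymp1/(\delta\eta)=\rho^2(1+\nu)^{q/2}/\nu$. For PG, $\nu=\rho^2$. For xPG, minimise over $0<\nu\le\rho^2$. ∎

With exact observations and $q\ge3$, the cost therefore falls from order $\Omega^{q/2}$ to order $\Omega$.

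### 3.2 Dependence on dimension and series length

The constants in Theorem 1 depend on the size of the problem. To control them we use the linear noise approximation. For $z\in\mathbb R^{nv}$, put $u_0=0$ and
$$
u_k=\{I+\tau\Gamma\nabla a(\bar x_{k-1})\}u_{k-1}+\Gamma\,\mathrm{diag}(\bar n_k)^{1/2}z_k,\qquad U_\ell(z)=u_{\ell K}.
$$
For standard Gaussian $z$, this defines matrices $A_\ell,S_\ell$ such that $U_\ell\mid U_{\ell-1}\sim\mathsf N(A_\ell U_{\ell-1},S_\ell)$.

**Assumption 2.** The observations are Gaussian, with $\sigma\to\infty$ and $\rho\to\infty$ as $\Omega\to\infty$. For some $\kappa\ge1$ and $\gamma\in(0,1)$, and all $j<\ell$,
$$
\|A_\ell\cdots A_{j+1}\|\le\kappa\gamma^{\ell-j},\qquad \|B\|\le\kappa,\qquad\|S_\ell\|\le\kappa,\qquad BS_\ell B^\top\succeq I/\kappa .
$$

**Theorem 2.** Under Assumption 2, there are constants $c,C$ depending only on $(\kappa,\gamma,\varepsilon)$ such that each of the following holds, with probability at least $1-\varepsilon$, for all sufficiently large $\Omega$.

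(a) If $\delta=c/(q\rho^2)$ and $M=L$, then $MT\le C\,qL\rho^2$.

(b) If $q\ge3$ and $L\ge4$, then any given sequence of tunings $(\delta(\Omega),M(\Omega))$ has $MT\ge c\,qL\rho^2$.

The proof is in Appendix C. The numbers of species, reactions and leaps do not enter $c$ or $C$, although they affect how large $\Omega$ must be.

For an example, take $q$ coupled SIS regions with infection hazards $\beta(1-x_i)(\Pi x)_i$ and recovery hazards $\gamma_0x_i$. Here $\beta>\gamma_0$ and $\Pi$ is any doubly stochastic matrix. Start at the equilibrium $x_i=1-\gamma_0/\beta$, with $B=I$, $K\tau=1$ and $\tau\beta\le1/4$.

One leap has linearisation $(1-\tau\beta)I+\tau\gamma_0\Pi$, whose singular values lie in $[1-\tau(\beta+\gamma_0),\,1-\tau(\beta-\gamma_0)]$. Its noise covariance is $2\tau\gamma_0(1-\gamma_0/\beta)I$. Thus $\kappa$ and $\gamma$ can be chosen in terms of $(\beta,\gamma_0)$ alone, even if every infection crosses a regional border.

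### 3.3 Tuning both parameters

Fix $\nu=\delta\rho^2$ and $M$. Appendix C.1 shows that the stationary acceptance rate, averaged over the data, has a limit $\alpha(\nu,M)$ as $\Omega\to\infty$. It also exhibits a standardised functional of the first interval whose expected squared jump distance is $2\delta\{\alpha+o(1)\}$. The criterion of YCS, jump distance per particle, is then proportional to
$$
\mathrm{Eff}(\nu,M)=\nu\,\alpha(\nu,M)/M .
$$
For a network started at equilibrium, $A_\ell=A$ and $S_\ell=S$ are constant, and we put
$$
J=\sum_{j\ge0}(j+1)\operatorname{tr}\{BA^jS(A^j)^\top B^\top\}.
$$
Assumption 2 gives $J\asymp q$.

**Theorem 3.** Consider a sequence of networks started at equilibrium that satisfy Assumption 2 with the same $(\kappa,\gamma)$. Let $q,L\to\infty$, at any relative rate. If $\nu J\to x\in(0,\infty)$ and $M/L\to m\in(0,\infty)$, then
$$
\alpha(\nu,M)\to\exp(-\mathrm e^{x}/m).
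$$
Moreover, any sequence of tunings with $\mathrm{Eff}/\sup\mathrm{Eff}\to1$ satisfies
$$
M/L\to\mathrm e,\qquad \alpha\to1/\mathrm e,\qquad \nu J\to1 .
$$

The proof is in Appendix D. In this regime neither $J$ nor an efficiency has to be estimated: take $M\approx\mathrm eL$ and adjust $\delta$ until the acceptance rate is $1/\mathrm e$.

### 3.4 Other proposal mechanisms

Call a $\pi$-reversible kernel *blind* if the first-interval counts after an update are either the current ones or one of $M$ candidates whose law, given the current path, depends on neither $B$ nor $Y$. The choice among candidates, and the rest of the update, may use $B$ and $Y$ freely.

**Theorem 4.** Fix the network, $q$, $\tau$, $K$, $L$ and $\varepsilon$. For large $\Omega$, each of the following holds with probability at least $1-\varepsilon$, with $c$ independent of the kernel.

(a) For fixed $B$, a blind kernel that uses the candidates of xPG has $MT\ge c/(\delta\eta)$.

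(b) Let the observations be Gaussian, let $\operatorname{rank}\Gamma>q$, and let $B$ have independent standard Gaussian entries. Any given blind kernel has $MT\ge c\rho^{\min(q,2)}$. Here the probability also refers to $B$.

The proof is in Appendix E. PG with backward sampling is reversible (Chopin and Singh, 2015), so by (a) it still costs at least $c\rho^q$.

## 4 Discussion

The threshold $q=3$ agrees with the change of behaviour seen by YCS, as does the decrease of the optimal $\delta$ with dimension. The comparison is only qualitative. Their SIS experiments have moderate $\rho$ and $q\le7$, and they monitor the observed coordinates. For $q\ge3$ their optimal $M$, between 130 and 150 for 21 observations, exceeds $\mathrm eL$.

We have not bounded the cost of finding a warm start. Theorems 2 and 3 let $\Omega\to\infty$ first, and they do not cover exact observations. Theorem 3 optimises a jump distance, whereas Theorem 2 determines the optimal mixing cost only up to constants. Outbreaks from a few cases are excluded by Assumption 1. Proposals that use the observations, such as those of Golightly and Wilkinson (2015), are not subject to Theorem 4.

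## Appendix A Preliminary estimates

Unconditional expectations average over the data, with the chain in stationarity. The reference path then has law $p$, and $Y$ is generated from it.

Put $k_\sigma(b)=\exp\{-|b|^2/(8\sigma^2)\}$ for Gaussian observations and $k_\sigma(b)=\mathbb 1\{b=0\}$ for exact ones. Then $g_\ell\le k_\sigma(Y_\ell-BX_{\ell K})$. The *overlap* of two laws is the integral of the minimum of their densities. Bounding the minimum by the geometric mean shows that the observation laws at states $X$ and $X'$ have overlap at most $k_\sigma(BX'-BX)$.

**Lemma 1.**

(a) $\mathbb E|N-\Omega\bar n|^2\le C\Omega$. If $(N,N')$ are twins, or successive states of xPG, then $\mathbb E|N'-N|^2\le C\lambda$. If $\lambda\ge1$, then also $\mathbb E|N'-N|^4\le C\lambda^2$.

(b) The vector $F$ of fresh counts in a leap from any state satisfies $\sup_b\mathbb E\,k_\sigma(b+B\Gamma F)\le C\eta$.

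(c) Fix $R$. Suppose that $\lambda\ge1$, $|N-\Omega\bar n|\le R\sqrt\Omega$, $|N'-N|\le R\sqrt\lambda$ and $\min_\ell g_\ell(N')\ge1/R$. Then, for large $\Omega$,
$$
P(N,N')\ge c\,\lambda^{-nv/2}\{M/(1+M\eta)\}^L .
$$

*Proof.* (a) The first bound follows by induction on $k$ from the Lipschitz property and $\mu_{kr}\le C\Omega$.

For twins, given the past, $N'_{kr}-N_{kr}$ is a difference of two independent Poisson variables. Their means are at most $C\lambda+|\mu'_{kr}-\mu_{kr}|$ and differ by $\mu'_{kr}-\mu_{kr}$. Put $D=|X'_{k-1}-X_{k-1}|$. Then $|\mu'_{kr}-\mu_{kr}|\le CD$, and $D\le D^2$ by integrality. The conditional second moment is therefore at most $C(\lambda+D^2)$. For $\lambda\ge1$, the fourth is at most $C(\lambda^2+D^4)$. Induction gives the bounds for twins.

For an xPG step, $(N,\Xi)$ and $(N',\Xi)$ have the same law. Compare both paths with a further independent draw from $p(\cdot\mid\Xi)$ and use the triangle inequality.

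(b) This is trivial if $\lambda\le\sigma^2$. Otherwise choose $q$ independent columns of $B\Gamma$ and condition on the other coordinates of $F$. Each value of the remaining $q$ coordinates has probability at most $C\lambda^{-q/2}$. The sum of $k_\sigma$ over any translate of the lattice generated by those columns is at most $C\sigma^q$.

(c) First we show that $\mathbb E[p(N'\mid\Xi)\mid N]\ge c\lambda^{-nv/2}$. This expectation factorises over $(k,r)$. Dropping subscripts, each factor is $\mathbb P(\Xi(\mu')+F=N')$, where $F\sim\mathrm{Pois}(\delta\mu')$ and
$$
\Xi(\mu')\sim\mathrm{Bin}\big(N,(1-\delta)\min(1,\mu'/\mu)\big)+\mathrm{Pois}\big((1-\delta)(\mu'-\mu)^+\big).
$$
Now $|\mu'-\mu|\le C\sqrt\lambda$ and $\delta|N-\mu'|\le C\delta\sqrt\Omega\le C\sqrt\lambda$. Hence $N'-\Xi(\mu')$ has mean $\delta\mu'+O(\sqrt\lambda)$ and variance $O(\lambda)$. If $\lambda$ exceeds a large constant, Chebyshev's inequality and Stirling's formula bound the factor below by $c\lambda^{-1/2}$.

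For bounded $\lambda\ge1$, require that the binomial removes $(N-N')^+$ points, that the added Poisson variable is zero, and that $F=(N'-N)^+$. The number removed and $F$ have means in $[c,C]$, and the added variable has bounded mean. The event therefore has probability at least $c$.

In (1), $G_\ell$ is at most $2$ plus the weights of the free particles. By (b), applied to the last leap of the interval, its mean given the core and the past is at most $2+CM\eta$. Applying Jensen's inequality for $\ell=L,\dots,1$ gives $\mathbb E[\prod_\ell G_\ell^{-1}\mid\Xi]\ge(2+CM\eta)^{-L}$. ∎

Let $\mathcal V$ be the kernel of the surjective linear map $N\mapsto(B\Gamma\sum_{k\le\ell K}N_k)_{\ell\in1:L}$. Let $N^*$ be the path that generated the data. In orthonormal coordinates for $\mathcal V\oplus\mathcal V^\perp$, let $\mathcal B$ be the set of lattice points in
$$
N^*+[-R\sqrt\Omega,R\sqrt\Omega]^{nv-Lq}\times[-R\sigma,R\sigma]^{Lq}.
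$$
For exact observations, replace the second factor by $\{0\}$ and measure volume within $\mathcal V$, which is then a rational subspace. In either case, a sub-box whose sides exceed a constant $s_0$ contains a number of lattice points comparable to its volume.

**Lemma 2.** There is $R\ge s_0$ such that, for large $\Omega$, the following hold with probability at least $1-\varepsilon/2$.

(a) $\pi(\mathcal B)\ge1-\varepsilon^4$. On $\mathcal B$ we have $|N-\Omega\bar n|\le C\sqrt\Omega$, $g_\ell\ge c$ and $\pi(N)\asymp1/|\mathcal B|$.

(b) For each fixed $w\notin\mathcal V^\perp$ there is a constant $b\in(0,1]$ such that $w\cdot N/\sqrt\Omega$ has posterior probability at most $1/8$ of lying in any given interval of length $b$.

*Proof.* For a posterior draw $N$, the pairs $(N,Y)$ and $(N^*,Y)$ have the same law. Both paths are therefore within $O_{\mathbb P}(\sqrt\Omega)$ of $\Omega\bar n$. Both fit the data to within $O_{\mathbb P}(\sigma)$, or exactly in the exact case. Markov's inequality gives the first three claims of (a) for large $R$. Stirling's formula gives $p(N)\asymp\Omega^{-nv/2}$ on $\mathcal B$, and the last claim follows.

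For (b), cut the box into cells of bounded side and count along an axis of $\mathcal V$ not orthogonal to $w$. By (a), the probability is at most $C(b+\Omega^{-1/2})+\varepsilon^4$. ∎

Write $\mathcal E(f)=\frac12\sum\pi(N)P(N,N')\{f(N')-f(N)\}^2$. The first part of the next lemma is the usual consequence of a weak Poincaré inequality (Röckner and Wang, 2001).

**Lemma 3.** Let $P$ be $\pi$-reversible.

(a) Suppose that $P$ is positive semi-definite and that, for some $\Lambda\ge1$, every $0\le f\le1$ satisfies $\mathrm{Var}_\pi f\le\Lambda\mathcal E(f)+\varepsilon^4$. Then $T\le\lceil4\Lambda\log(1/\varepsilon)\rceil$.

(b) Suppose that $f$ has $\pi$-probability at most $1/8$ of lying in any given interval of length $b$. Let $\Delta f$ be its increment over one stationary step. Then
$$
T\ge\frac{b^2}{8\,\mathbb E[\min\{b^2,(\Delta f)^2\}\mid Y]} .
$$

*Proof.* (a) Put $f=\varepsilon\pi_0/\pi$ and $v_j=\mathrm{Var}_\pi(P^jf)$. Since $P^2\preceq P$, we have $v_{j+1}\le v_j-(v_j-\varepsilon^4)/\Lambda$. Thus $v_j\le\mathrm e^{-j/\Lambda}+\varepsilon^4$. Finally, $\|\pi_0P^j-\pi\|_{\rm TV}\le\sqrt{v_j}/(2\varepsilon)$.

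(b) Take $f$ to have median zero, and start from $\pi(\cdot\mid f\le0)$. After $T$ steps, $f\ge b$ has probability at least $3/8-\varepsilon\ge1/4$. So the function $f$ clipped to $[0,b]$ has stationary mean squared $T$-step increment at least $b^2/8$. This is at most $T$ times the one-step value, by the spectral theorem and the bound $1-s^T\le T(1-s)$ on $[-1,1]$. ∎

## Appendix B Proof of Theorem 1

### B.1 Upper bound

Work on the event of Lemma 2. Cut each side of the box into equal intervals of length between $s_0\sqrt\lambda$ and $2s_0\sqrt\lambda$, leaving shorter sides uncut. There are at most $C\delta^{-1/2}$ cells along each side. The number of lattice points in a cell is of order
$$
\lambda^{(nv-Lq)/2}\min(\lambda,\sigma^2)^{Lq/2}\asymp\lambda^{nv/2}\eta^L .
$$

For two equal or adjacent cells, average $\{f(N')-f(N)\}^2$ over $N$ in one and $N'$ in the other. Let $\mathcal D(f)$ be the sum of these averages divided by the number of cells. Lemmas 1(c) and 2(a) give
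$$
\mathcal E(f)\ge c\{M\eta/(1+M\eta)\}^L\,\mathcal D(f).
$$
The mean variance within cells is at most $C\mathcal D(f)$. By the Poincaré inequality for a rectangular grid, the variance of the cell means is at most $C\delta^{-1}\mathcal D(f)$. Therefore
$$
\mathrm{Var}_\pi f\le CT^*\mathcal E(f)+\pi(\mathcal B^c)\qquad\text{for }0\le f\le1,
$$
and Lemma 3(a) applies.

### B.2 Lower bound

Take $f=N_{11}/\sqrt\Omega$. Moving an event from leap 1 to leap 2 is a direction in $\mathcal V$, so Lemma 2(b) applies. Lemma 1(a) gives $\mathbb E(\Delta f)^2\le C\delta$.

The value of $f$ changes only on acceptance. In (1), $g_\ell(N')/G_\ell\le\min\{1,g_\ell(N')/g_\ell(N)\}$. Integrating this bound over $Y_\ell$ gives the overlap of the two observation laws. Hence, with twins on the right,
$$
\mathbb E(\Delta f)^2\le M^L\,\mathbb E\Big[\{f(N')-f(N)\}^2\prod_{\ell=1}^L k_\sigma(BX'_{\ell K}-BX_{\ell K})\Big].
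$$
Apply Lemma 1(b) to the fresh counts of $N'$ in leaps $LK,\dots,2K,K$ in turn. Since $K\ge2$, these do not affect $f$. Combining the two bounds,
$$
\mathbb E(\Delta f)^2\le C\delta\min\{1,(M\eta)^L\}\le C/T^* .
$$
Markov's inequality and Lemma 3(b) complete the proof. ∎

### B.3 Unknown rate constants

Let the hazards be $\theta_ra_r$, where the prior density of $\theta$ is bounded between positive constants on a compact box in $(0,\infty)^v$ and vanishes elsewhere. Assume that $\theta\mapsto(B\bar x_{\ell K}(\theta))_{\ell\in1:L}$ is injective with a Lipschitz inverse. Draw the true value $\theta^*$ from the prior. Let $P$ draw $\theta$ given $N$ and then apply xPG. This kernel is reversible and positive semi-definite, and Theorem 1 holds for it.

Indeed, a posterior draw has $\theta-\theta^*=O_{\mathbb P}(\Omega^{-1/2})$, so again $N-N^*=O_{\mathbb P}(\sqrt\Omega)$. On $\mathcal B$, the marginal prior mass of $N$ is of order $\Omega^{-(n+1)v/2}$. For the lower bound, integrate over $|\theta-\theta^*|\le\Omega^{-1/2}$. For the upper bound, each Poisson factor from the first leap integrates to $O(1/\Omega)$, and every other factor is $O(\Omega^{-1/2})$.

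This gives Lemma 2. It also shows that $|\theta-\theta^*|\le\Omega^{-1/2}$ has probability at least $c$ given $N\in\mathcal B$, so Lemma 1(c) persists. The bounds on $\mathbb E(\Delta f)^2$ are uniform in $\theta$, and the rest of the proof is unchanged.

## Appendix C Proof of Theorem 2

In this appendix and the next, $c$ and $C$ do not depend on the size of the problem. Constants that may do so are written $C'$.

### C.1 The limiting particle system

Define the invertible, block lower-triangular map $W$ by
$$
(W\xi)_k=\mathrm{diag}(\bar n_k)^{-1/2}\Big\{\xi_k-\tau\nabla a(\bar x_{k-1})\Gamma\sum_{j<k}\xi_j\Big\}.
$$
For a path $N$, put $z=W(N-\Omega\bar n)/\sqrt\Omega$ and $\omega(N)=(Y_\ell-BX_{\ell K})_{\ell}/\sigma$. Define $H$ by $Hz=(BU_\ell(z))_\ell$.

The *local model* has latent vector $\zeta\sim\mathsf N(0,I)$, states $Z_\ell=\sqrt\nu\,U_\ell(\zeta)$, and data $y=\sqrt\nu H\zeta+\omega$, where $\omega\sim\mathsf N(0,I)$ is independent of $\zeta$. In this model $p$ denotes densities, and the weights $g_\ell$ are normalised as densities in $y_\ell$.

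**Lemma 4.** Let $\Omega\to\infty$ with $\delta\rho^2\to\nu\in(0,\infty)$ and $M$ fixed. Consider reference paths with $N-\Omega\bar n=O(\sqrt\Omega)$ and $\omega(N)\to\omega$.

(a) The increment $W(N'-N)/\sqrt\lambda$ and the selected lineage converge jointly in law to $\zeta'-\zeta$ and its lineage. Here $\zeta'$ is the output of the conditional filter for the local model, with reference $\zeta\sim\mathsf N(0,I)$ and the given $\omega$.

(b) If $W(N'-N)/\sqrt\lambda\to d$, then
$$
\frac{\lambda^{nv/2}}{\det W}P^\circ(N,N')\to p^\circ(\omega,d):=M^L\int\phi(\zeta)\phi(\zeta+d)\,\mathbb E\Big[\prod_\ell\frac{g_\ell(\zeta+d)}{G_\ell}\Big]d\zeta ,
$$
where the expectation is over the local filter with $\zeta$ and $\zeta+d$ frozen.

*Proof.* We have $\delta\to0$ and $\lambda\to\infty$. The fresh counts of the reference are $F^0_{kr}=N_{kr}-\Xi_{kr}(\mu_{kr})\sim\mathrm{Bin}(N_{kr},\delta)$. Since $\delta\sqrt\Omega=o(\sqrt\lambda)$, the variables $(F^0_{kr}-\delta\mu_{kr})/(\lambda\bar n_{kr})^{1/2}$ converge to independent standard Gaussians $\zeta_{kr}$.

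By the law of large numbers, $\Xi_{kr}(\mu_{kr}+s)-\Xi_{kr}(\mu_{kr})=s+o_{\mathbb P}(\sqrt\lambda)$, uniformly over $|s|\le R\sqrt\lambda$ for each $R$. Consider a particle within $O_{\mathbb P}(\sqrt\lambda)$ of the reference, with means $\mu'$ and fresh counts $F$. It satisfies
$$
N'_k-N_k=\tau\nabla a(\bar x_{k-1})(X'_{k-1}-X_{k-1})+(F_k-\delta\mu'_k)-(F^0_k-\delta\mu_k)+o_{\mathbb P}(\sqrt\lambda).
$$
Thus $W(N'-N)/\sqrt\lambda=\zeta'-\zeta+o_{\mathbb P}(1)$, where $\zeta'$ collects the particle's standardised fresh counts. Its weights converge, up to a common factor, to those of the local model, which are positive and continuous. Induction over the finitely many leaps and resampling steps proves (a).

The same induction applies with two frozen paths. The fresh counts required to produce $N'$ have standardised values $\zeta+d+o_{\mathbb P}(1)$. By Stirling's formula, $\lambda^{nv/2}p(N'\mid\Xi)/\det W$ is bounded and converges jointly with the filter to $\phi(\zeta+d)$. Bounded convergence in (1) proves (b). ∎

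Averaging (a) over $N$ and $\omega$ identifies $\alpha(\nu,M)$ as the acceptance rate in the local model.

We also need the limit of the posterior. Spread $\pi$ uniformly over the unit cubes centred at lattice points. Use coordinates $(t,\omega)$, where $t$ is the projection of $z$ on $\ker H$. By Stirling's formula, $p(N)\propto\phi(z)\{1+o(1)\}$ uniformly for bounded $z$. For bounded $\omega$, the component of $z$ orthogonal to $\ker H$ varies by only $O(1/\rho)$. The variables $z$ and $\omega$ are tight.

Hence, for large $R$, the following holds with probability as close to one as desired:
$$
\text{on }\mathcal B'=\{|t|\le R,\ |\omega|\le R\}\text{ the density of }\pi\text{ is proportional to }\phi(t)\phi(\omega)\{1+o(1)\},\tag{2}
$$
and $\pi(\mathcal B')$ is as close to one as desired.

Since $Kv>\operatorname{rank}\Gamma$, there is a unit vector $w$, supported on the first $K$ leaps, with $U_1(w)=0$. Then $Hw=0$, so by (2) the posterior law of $f=w\cdot z$ tends to $\mathsf N(0,1)$ in probability.

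In the local filter, the $w$-coordinates of the first-interval particles are independent standard Gaussians that affect no weight. Lemma 4(a), with uniform integrability from Lemma 1(a), therefore gives
$$
\mathbb E(\Delta f)^2/\delta\to2\alpha(\nu,M).\tag{3}
$$

### C.2 Two properties of the local model

For an interval $\mathsf I$ of times starting at $j$, write $y_{\mathsf I}=O Z_j+\Sigma^{1/2}\xi$. Here $\xi$ is standard Gaussian and independent of $(Z_{1:j},y_{1:j-1})$. Put $\tilde O=\Sigma^{-1/2}O$. Assumption 2 and Young's convolution inequality give
$$
\|\mathrm{Cov}(Z_{1:L})\|\le C\nu,\quad I\preceq\Sigma\preceq(1+C\nu)I,\quad\|\tilde O\|\le C,\quad\|\tilde O\|_F^2\le Cq.\tag{4}
$$
For any state $Z'$,
$$
\log\frac{p(y_{\mathsf I}\mid Z_j)}{p(y_{\mathsf I}\mid Z')}=\xi\cdot\tilde O(Z_j-Z')+\tfrac12|\tilde O(Z_j-Z')|^2.\tag{5}
$$
We shall also use the following bound. A centred Gaussian vector $V$ with covariance $Q$ satisfies $\mathbb E\,\mathrm e^{s|V|^2}\le\mathrm e^{2s\operatorname{tr}Q}$ whenever $0\le4s\|Q\|\le1$.

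Regard each particle as its whole ancestral path. Let $\mathcal S_\ell$ be generated by the *unordered* collections of $M+1$ particles at times $1,\dots,\ell$. Put $\mathcal G_\ell=\mathcal S_\ell\vee\sigma(y_{1:\ell})$, and let $\hat\pi_\ell$ be the weighted empirical measure at time $\ell$.

**Lemma 5.** Given $\mathcal G_{\ell-1}$, the $M+1$ particles at time $\ell$, including the reference, are independent with a common law $\Phi_\ell$. Given $\mathcal G_\ell$, the reference has law $\hat\pi_\ell$.

*Proof.* The first claim is clear for $\ell=1$. When it holds at time $\ell$, the reference is uniform on the unordered collection given $\mathcal S_\ell$ and $y_{1:\ell-1}$. Bayes' rule for $y_\ell$ gives the second claim. The ancestors of the free particles are independent draws from $\hat\pi_\ell$, and all particles are propagated by the same kernel. This gives the first claim at time $\ell+1$. ∎

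### C.3 Upper bound

Take $M=L$ and $\nu=c_0/q$, with $c_0$ small.

**Step 1: comparison with an exact update.** In the local model, let $\zeta'$ be an independent draw from $p(\cdot\mid y)$. Put $\Psi=p(y)\,\mathbb E\prod_\ell(M/G_\ell)$, where the expectation is over the filter with $\zeta$ and $\zeta'$ frozen. Then $p^\circ(\omega,\cdot)$ is the density of the measure $\mathbb E[\Psi;\ \zeta'-\zeta\in\cdot\mid\omega]$. We show that $\mathbb E\Psi^{-1}\le28$.

We use the expansion of Andrieu et al. (2018). Let $\gamma_\ell(\varphi)$ be the filter expectation of $\prod_{j<\ell}(G_j/M)$ times $M^{-1}$ times the sum of $\varphi$ over the particles at time $\ell$. If $Q_\ell$ is the state transition kernel, then
$$
\gamma_\ell(\varphi)=\frac{\varphi(Z_\ell)+\varphi(Z'_\ell)}M\,\gamma_{\ell-1}(g_{\ell-1})+\frac{M-1}M\,\gamma_{\ell-1}(g_{\ell-1}Q_\ell\varphi).
$$
Jensen's inequality and iteration give
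$$
\Psi^{-1}\le\frac{\gamma_L(g_L)}{p(y)}\le\sum_{k\ge0}M^{-k}\sum_{1\le j_1<\dots<j_k\le L}\ \prod_{i=1}^k(r_i+r'_i),\qquad r_i=\frac{p(y_{j_i:j_{i+1}-1}\mid Z_{j_i})}{p(y_{j_i:j_{i+1}-1}\mid y_{1:j_i-1})}.\tag{6}
$$
Here $j_{k+1}=L+1$, and $r_i'$ has $Z'$ in place of $Z$.

Put $\hat Z_j=\mathbb E[Z_j\mid y_{1:j-1}]$ and $V_i=\tilde O_i(Z_{j_i}-\hat Z_{j_i})$. Apply Jensen's inequality to the denominator of $r_i$ and use (4) and (5) to obtain
$$
\log r_i\le\xi_i\cdot V_i+\tfrac12|V_i|^2+C\nu q .
$$
The innovations $\hat Z_{j+1}-A_{j+1}\hat Z_j$ are independent, with covariance at most $\mathrm{Cov}(Z_{j+1})$. So $\|\mathrm{Cov}(\hat Z_{1:L})\|\le C\nu$ as well. Any $k'$ of the $V_i$, stacked, therefore have a covariance with norm at most $C\nu$ and trace at most $C\nu qk'$.

The vector $V_i$ is determined before $\xi_i$ is revealed, so $\exp\sum_i(4\xi_i\cdot V_i-8|V_i|^2)$ has mean one. By Cauchy–Schwarz, a product over $k'$ of the indices satisfies
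$$
\mathbb E\prod r_i^2\le\mathrm e^{C\nu qk'}\Big(\mathbb E\,\mathrm e^{10\sum|V_i|^2}\Big)^{1/2}\le\mathrm e^{k'}
$$
if $c_0$ is small. The same holds for the $r'_i$, because $(Z',y)$ has the law of $(Z,y)$. Expanding the products in (6) and using Cauchy–Schwarz again,
$$
\mathbb E\Psi^{-1}\le(1+2\sqrt{\mathrm e}/L)^L\le28 .
$$

**Step 2: overlap.** By Markov's inequality, there is a compact set $E$ of Gaussian measure at least $1/2$ on which $\mathbb P(\Psi<1/2800\mid\omega)\le0.05$.

The component of $\zeta'-\zeta$ in $\ker H$ is $\mathsf N(0,2I)$, independently of its other component and of $\omega$. Translation by $b\in\ker H$ with $|b|\le1$ thus moves the law of $\zeta'-\zeta$ by at most $0.29$ in total variation. For $\omega\in E$, it follows that
$$
\int\min\{p^\circ(\omega,d),\,p^\circ(\omega,d-b)\}\,\mathrm dd\ge(1-0.29-0.1)/2800 .
$$

Now use Lemma 4(b) and Fatou's lemma along convergent subsequences. For large $\Omega$, the laws $P(N_1,\cdot)$ and $P(N_2,\cdot)$ have overlap at least $1/5600$ whenever $N_i$ is the lattice point nearest to $(t_i,\omega)\in\mathcal B'$, with $\omega\in E$ and $|t_1-t_2|\le\sqrt\delta$.

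Given $0\le f\le1$, put $D(N)^2=\sum_{N'}P(N,N')\{f(N')-f(N)\}^2$, and extend $f$ and $D$ by rounding. Minkowski's inequality on the common part of the two laws gives
$$
|f(t_1,\omega)-f(t_2,\omega)|\le C\{D(t_1,\omega)+D(t_2,\omega)\}\tag{7}
$$
for such points. Two points of $\mathcal B'$ with the same $t$ are within $C'\sigma$ of each other, so Lemma 1(c) gives an overlap of at least $1/C'$. Hence
$$
|f(t,\omega)-f(t,\omega')|\le C'\{D(t,\omega)+D(t,\omega')\}.\tag{8}
$$

**Step 3: isoperimetry.** We combine overlap with isoperimetry, as in Lovász and Simonovits (1993) and Andrieu et al. (2024). Let $\mathsf m$ be a standard Gaussian conditioned on a ball. For any partition $B_1,B_2,B_3$ with $\operatorname{dist}(B_1,B_2)\ge r$, Cousins and Vempala (2014) show that
$$
\mathsf m(B_3)\ge(\log2)\,r\,\mathsf m(B_1)\mathsf m(B_2).
$$

Suppose that a bounded function $\varphi$ has median zero and satisfies $|\varphi(t_1)-\varphi(t_2)|\le h(t_1)+h(t_2)$ whenever $|t_1-t_2|\le r\le1$. For $s>0$, take $B_1=\{\varphi-h>s\}$ and $B_2=\{\varphi+h<s\}$. Either $\mathsf m(B_3)\ge\mathsf m(\varphi>s)/2$, or else $\mathsf m(B_1)\ge\mathsf m(\varphi>s)/2$ and $\mathsf m(B_2)\ge1/4$. In both cases
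$$
\mathsf m(\varphi>s)\le(12/r)\,\mathsf m(|\varphi-s|\le h).
$$
The analogous bound holds for $s<0$. Integrating against $2|s|\,ds$ gives $\mathsf m(\varphi^2)\le(48/r)\,\mathsf m\{h(|\varphi|+h)\}$. By Cauchy–Schwarz, $\mathrm{Var}_{\mathsf m}\varphi\le Cr^{-2}\mathsf m(h^2)$.

By (7), this applies to $f(\cdot,\omega')$ for each $\omega'\in E$, with $r=\sqrt\delta$. Compare $f(t,\omega)$ with $f(t,\omega')$ using (8), average over $\omega'\in E$, and use (2), with $R$ large enough that the ball contains $E$. The result is
$$
\mathrm{Var}_\pi f\le(C/\delta+C')\,\mathcal E(f)+\varepsilon^4 .
$$
Since $\delta\to0$, eventually $C'\le1/\delta$. Lemma 3(a) gives $T\le C/\delta\le Cq\rho^2$, which proves Theorem 2(a).

### C.4 Lower bound

**Lemma 6.** Put $\chi=\{1+\nu/(2\kappa)\}^{q/2}$, $s=(M/\chi)^{1/2}$ and $\varpi=(1+s)^{-2}$. Then $\alpha(\nu,M)\le(1-\varpi)^L$.

*Proof.* Condition on $\mathcal G_{\ell-1}$. By Lemma 5, the ancestors $\mathsf a_0,\dots,\mathsf a_M$ are independent draws from $\hat\pi_{\ell-1}$, where index $0$ is the reference. Let $g^i(y)$ be the observation density of particle $i$, let $G=\sum_ig^i$, and draw an index $\iota$ according to the weights.

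Let $\bar g$ be the mean of $g^1$. Jensen's inequality, used twice, gives
$$
\mathbb P(\iota=0\mid\mathsf a_0)\ge\mathbb E\Big[\frac1{1+M\bar g/g^0}\,\Big|\,\mathsf a_0\Big]\ge\Big\{1+\sqrt M\,\mathbb E\big[(\bar g/g^0)^{1/2}\mid\mathsf a_0\big]\Big\}^{-2}.
$$
The observation has density $g^0$, and $\bar g$ integrates to one. By Cauchy–Schwarz and a Gaussian integral,
$$
\mathbb E\big[(\bar g/g^0)^{1/2}\mid\mathsf a_0\big]^2\le\int\mathbb E\big[g^0(y)^{1/2}\mid\mathsf a_0\big]^2dy=\det\big(I+\tfrac\nu2BS_\ell B^\top\big)^{-1/2}\le\frac1\chi .
$$
Thus $\mathbb P(\iota=0\mid\mathsf a_0)\ge\varpi$.

Next write $1/G=\int_0^\infty\mathrm e^{-rG}dr$. For any bounded $\varphi$, independence gives
$$
\mathbb E[\varphi(\mathsf a_0)\varphi(\mathsf a_\iota);\iota\ne0]=M\iint\mathbb E\big[\varphi(\mathsf a_0)g^0(y)\mathrm e^{-rg^0(y)}\big]^2\,\mathbb E\big[\mathrm e^{-rg^0(y)}\big]^{M-1}dr\,dy\ge0 .
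$$
Therefore $\mathbb E[\varphi(\mathsf a_0)\varphi(\mathsf a_\iota)]\ge\varpi\,\hat\pi_{\ell-1}(\varphi^2)$. The pair $(\mathsf a_0,\mathsf a_\iota)$ is exchangeable, because $g^0g^1/G$ is symmetric in indices $0$ and $1$.

A *family* consists of the descendants of one first-interval particle. For a family $\mathsf F$, the choice $\varphi=\mathbb 1_{\mathsf F}-\hat\pi_{\ell-1}(\mathsf F)$ gives
$$
\mathbb P(\mathsf a_0\in\mathsf F,\ \mathsf a_\iota\notin\mathsf F)\le(1-\varpi)\,\hat\pi_{\ell-1}(\mathsf F)\{1-\hat\pi_{\ell-1}(\mathsf F)\}.
$$
Sum over families and take expectations. By Lemma 5, the probability that a weighted draw lies outside the family of the reference is multiplied by at most $1-\varpi$ at each step. It is at most $1-\varpi$ at time $1$, and it equals $\alpha$ at time $L$. ∎

Since $1-\varpi\le2s$, we have, for $L\ge4$,
$$
s^2(1-\varpi)^{-L}\ge\max(s^2,\tfrac14)\,\varpi\,(L-2)\ge L/18.\tag{9}
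$$

It suffices to prove Theorem 2(b) along a further subsequence of any subsequence. Suppose first that $M$ is constant and $\delta\rho^2\to\nu\in(0,\infty)$. The function in (3) satisfies Lemma 3(b) with $b=1/4$, with probability tending to one. Markov's inequality, Lemma 6, (9) and the bound $\chi\ge q\nu/(4\kappa)$ give
$$
\frac{MT}{\rho^2}\ge\frac{cM}{\nu\alpha}\ge c\,\frac\chi\nu\,s^2(1-\varpi)^{-L}\ge c\,qL .
$$
Otherwise we may assume that $\delta\rho^2\to0$, or $\delta\rho^2\to\infty$, or $M\to\infty$ with $\delta\rho^2$ bounded. In each case
$$
\frac{MT^*}{\rho^2}\ge\frac{M+(1+\delta\rho^2)^{q/2}}{\delta\rho^2}\to\infty,
$$
because $q\ge3$. Theorem 1 then gives the claim. ∎

## Appendix D Proof of Theorem 3

We work in the local model. Put $\psi_\ell(Z')=p(y_{\ell:L}\mid Z_\ell=Z')$ and $R=\psi_\ell/\Phi_\ell(\psi_\ell)$. Let $R_0,\dots,R_M$ be the values of $R$ at the particles, and $\bar R$ their average.

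Such look-ahead weights also govern the variance of the likelihood estimate (Bérard et al., 2014). Coalescent limits for particle genealogies, under assumptions that they verify for strongly mixing models, are obtained by Koskela et al. (2024).

### D.1 The limiting acceptance rate

Here $\nu q$ is bounded, $\nu\to0$ and $M\asymp L$. Constants may depend on $x$ and $m$.

**Step 1: moments.** Draw $Z'$ and $Z''$ independently from $\Phi_\ell$. By Lemma 5, each has the same marginal law as $Z_\ell$. Jensen's inequality, (5) and Hölder's inequality give
$$
\mathbb E\,\Phi_\ell(R^{\pm4})\le\mathbb E\Big\{\frac{\psi_\ell(Z')}{\psi_\ell(Z'')}\Big\}^4\le\mathbb E\,\mathrm e^{8|\tilde O(Z'-Z'')|^2+2|\tilde O(Z_\ell-Z'')|^2}\le\mathbb E\,\mathrm e^{40|\tilde OZ_\ell|^2}\le C.\tag{10}
$$
The argument applies equally if $\Phi_\ell$ is the law of $Z_\ell$ given any other information from before time $\ell$.

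**Step 2: a martingale.** Let $\mathbf f_i\in\{0,1\}^{M+1}$ indicate the family of particle $i$, with the families listed in an order determined by $\mathcal S_1$. Put
$$
\mathbf p_\ell=\mathbb E[\mathbf f_0\mid\mathcal S_\ell,y_{1:L}]=\frac{\sum_iR_i\mathbf f_i}{\sum_iR_i},\qquad\alpha_\ell=1-\mathbb E|\mathbf p_\ell|^2 .
$$
The second expression for $\mathbf p_\ell$ follows from Lemma 5. The sequence $\mathbf p_\ell$ is a martingale, and $\alpha_L=\alpha$.

Given $(\mathcal S_{\ell-1},y_{1:L})$, the reference has law $R\,\Phi_\ell$. The unordered collection therefore has density $\bar R$ relative to an independent sample from $\Phi_\ell$. Write $\mathbb E_\Phi$ for expectation with such an independent sample in place of the particles. By (10),
$$
1-\alpha_1=\mathbb E_\Phi[R_0^2/\bar R]/(M+1)=O(1/M).
$$
For $\ell\ge2$, put $\mathbf b_i=\mathbf f_i-\mathbf p_{\ell-1}$. Then $|\mathbf b_i|^2\le2$, $\Phi_\ell(R\mathbf b)=0$ and
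$$
(M+1)(\alpha_{\ell-1}-\alpha_\ell)=\mathbb E_\Phi\Big[\frac{|\sum_iR_i\mathbf b_i|^2}{(M+1)\bar R}\Big]=\mathbb E\big[R_0|\mathbf b_0|^2\big]+O(M^{-1/2}).\tag{11}
$$
For the last equality, (10) bounds $|\sum_iR_i\mathbf b_i|^2/(M+1)$ in $L^2$. It also bounds both $1/\bar R$ and $\sqrt M(\bar R-1)$ in $L^4$. So $\bar R$ may be replaced by one, after which the cross terms vanish. In particular, every decrement of $\alpha_\ell$ is $O(1/M)$.

**Step 3: Gaussian calculations.** Fix $k$ and let $3k\le\ell\le L-k$. Call a quantity *negligible* if it vanishes, uniformly in $\ell$, when we take the limit in the theorem and then let $k\to\infty$.

For $k\le j\le\ell$, put $Q_j=\mathrm{Cov}(Z_\ell\mid Z_{\ell-j},y_{1:\ell-1})$. By (4), and because the covariance of the observations is at least $I$,
$$
Q_j=\nu\sum_{i<j}A^iS(A^i)^\top+O(\nu^2)
$$
in operator norm. Taking $\tilde O$ for the interval $\ell:L$, we obtain
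$$
\Lambda_j:=\log\det(I+\tilde OQ_j\tilde O^\top)=\nu J+O(\nu^2q+\nu q\gamma^{2k}).
$$
Thus $\Lambda_j-x$ is negligible. Since $Z_0=0$, so is the conditional mutual information
$$
\mathcal I(Z_{\ell-k};y_{\ell:L}\mid y_{1:\ell-1})=\tfrac12(\Lambda_\ell-\Lambda_k).\tag{12}
$$

Define
$$
\tilde R=\frac{p(y_{\ell:L}\mid Z_\ell)}{p(y_{\ell:L}\mid Z_{\ell-k},y_{1:\ell-1})}.
$$
By linearity, $\tilde R$ depends only on the state and observation noise of the reference after time $\ell-k$. A Gaussian integral gives $\mathbb E\tilde R=\mathrm e^{\Lambda_k}$.

**Step 4: decorrelation.** By Lemma 5 and (10), at each time $j$,
$$
\mathcal I(\mathcal S_j;y_{j:L}\mid\mathcal G_{j-1})=\mathbb E\log\bar R\le\mathbb E\bar R-1\le C/M .
$$
The chain rule and the Markov property then give
$$
\mathcal I(\mathcal S_{\ell-1};y_{\ell:L}\mid y_{1:\ell-1})\le\mathcal I(Z_{\ell-k};y_{\ell:L}\mid y_{1:\ell-1})+Ck/M,
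$$
which is negligible.

By Pinsker's inequality, a log-likelihood ratio with relative entropy $\mathcal I$ has mean absolute value at most $\mathcal I+\sqrt{2\mathcal I}$. So the denominators of $R_0$ and $\tilde R$ both have negligible log-ratios to $p(y_{\ell:L}\mid y_{1:\ell-1})$. Both variables have bounded second moments by Step 1. Hence $\mathbb E|R_0-\tilde R|$ is negligible.

Next put $\mathbf p'=\mathbb E[\mathbf f_0\mid\mathcal S_{\ell-2k},y_{1:\ell-k}]$. By (11), $\mathbb E|\mathbf p_{\ell-1}-\mathbf p_{\ell-2k}|^2\le Ck/M$. By the chain rule and the Markov property, the mean relative entropy of $\mathbf p_{\ell-2k}$ with respect to $\mathbf p'$ is at most
$$
\mathcal I(Z_{\ell-2k};y_{\ell-k+1:L}\mid y_{1:\ell-k}).
$$
This is negligible as in (12), so $\mathbb E|\mathbf p_{\ell-1}-\mathbf p'|$ is negligible.

The variable $|\mathbf f_0-\mathbf p'|^2$ is determined by time $\ell-k$ and is therefore independent of $\tilde R$. Since $\mathbb E|\mathbf b_0|^2=\alpha_{\ell-1}$, the right side of (11) equals $\mathrm e^x\alpha_{\ell-1}$ up to a negligible error. The $O(k)$ excluded times contribute $O(k/M)$ in total. Iterating the recursion gives $\alpha_L\to\exp(-\mathrm e^x/m)$.

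### D.2 Optimisation

For arbitrary tunings, Lemma 6 gives
$$
JL\cdot\mathrm{Eff}\le\frac{\nu J}{\chi}\cdot\frac L{s^2}(1-\varpi)^L .
$$
For $q\ge4$ we have $\chi\ge\{1+q\nu/(8\kappa)\}^2$. The first factor is therefore bounded, and it vanishes if $\nu J$ tends to $0$ or $\infty$.

The second factor is bounded by (9), and it vanishes if $s^2/L\to\infty$. It is at most $(L/s^2)\mathrm e^{-L/(4s^2)}$ for $s\ge1$, and at most $4L(3/4)^{L-2}$ for $s<1$. So it also vanishes if $s^2/L\to0$.

By Appendix D.1, $JL\sup\mathrm{Eff}$ is bounded away from zero. Asymptotically optimal tunings must therefore keep $\nu J$ and $s^2/L$, and hence $M/L$, in compact subsets of $(0,\infty)$. Along any convergent subsequence,
$$
JL\cdot\mathrm{Eff}\to(x/m)\exp(-\mathrm e^x/m).
$$
For fixed $x$ this is maximised at $m=\mathrm e^x$, with value $x\mathrm e^{-x-1}$. The unique overall maximiser is $(x,m)=(1,\mathrm e)$, at which the acceptance rate is $1/\mathrm e$. ∎

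## Appendix E Proof of Theorem 4

Let $\mathsf q(\mathsf s,\mathsf s')$ be the joint law of the first-interval counts of a prior path and of a uniformly chosen candidate. It does not depend on $B$.

For $\mathsf s\ne\mathsf s'$, consider the joint density of $Y_1=y$ and a stationary move from $\mathsf s$ to $\mathsf s'$. By blindness it is at most $M\mathsf q(\mathsf s,\mathsf s')p(y\mid\mathsf s)$. By reversibility it is symmetric in $(\mathsf s,\mathsf s')$. It is therefore at most
$$
M\{\mathsf q(\mathsf s,\mathsf s')+\mathsf q(\mathsf s',\mathsf s)\}\min\{p(y\mid\mathsf s),p(y\mid\mathsf s')\}.
$$
Integrate over $y$. For any symmetric $\varphi\ge0$ that vanishes on the diagonal, this gives
$$
\mathbb E[\varphi(\mathsf s,\mathsf s')\mid B]\le2M\,\mathbb E_{\mathsf q}\big[\varphi(\mathsf s,\mathsf s')\,k_\sigma(BX'_K-BX_K)\big].\tag{13}
$$

(a) Here $\mathsf q$ is the law of twins. For $f=N_{11}/\sqrt\Omega$, (13) and Lemma 1(a,b) give $\mathbb E(\Delta f)^2\le CM\delta\eta$. Conclude as in Appendix B.2.

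(b) Put $r=|X'_K-X_K|/\sigma$ and $\varphi=\min(1,r^2/\rho^2)$. The average of $k_\sigma(BX_K'-BX_K)$ over $B$ is $(1+r^2/4)^{-q/2}$, and
$$
\sup_{r\ge0}\ \min(1,r^2/\rho^2)\,(1+r^2/4)^{-q/2}\le4\rho^{-\min(q,2)}.
$$
Hence (13) gives $\mathbb E\varphi\le8M\rho^{-\min(q,2)}$.

Almost surely $B\Gamma$ has rank $q$, and there is a unit vector $w\in\ker B\cap\operatorname{range}\Gamma$. The function $f=w\cdot X_K/\sqrt\Omega$ is not constant along $\mathcal V$, so Lemma 2(b) applies for almost every $B$. Discard a set of matrices of probability $\varepsilon/4$, outside which $b$ and the threshold for $\Omega$ can be chosen uniformly. Since $\min\{b^2,(\Delta f)^2\}\le\varphi$, Markov's inequality and Lemma 3(b) give $MT\ge c\rho^{\min(q,2)}$. ∎
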